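# On equivalence of the weak and strong approximation conditions and on the rate of convergence to the limit occupational measures set of a controlled stochastic differential equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a controlled stochastic differential equation (CSDE) with Lipschitz coefficients, a compact control set and an uncontrolled, possibly degenerate, diffusion coefficient. A moment of some positive order is assumed bounded uniformly in time and in the control. We prove that the weak and strong $h$-approximation conditions of Borkar and Gaitsgory are equivalent, which answers their question. Hence, whenever the limit occupational measures set (LOMS) exists, the sets of random occupational measures converge to it in mean, and it equals the set of stationary marginal distributions. If the weak condition holds with the rate $S^{-\beta}$, $0<\beta\le1$, where $S$ is the time horizon, then the sets of random time averages of $h$ converge with the rate $S^{-\beta/(1+\beta)}$, and the strong condition holds with this rate up to a logarithmic factor. The exponent $\beta/(1+\beta)$ cannot be increased.

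**Key words.** controlled stochastic differential equations, occupational measures, rates of convergence, approachability, singular perturbations

**AMS subject classifications.** 93E20, 34C29, 93C70

## 1. Introduction

In this paper we show that, under a uniform moment bound, convergence of the sets of expected occupational measures of a CSDE forces convergence of the sets of random occupational measures. We also find the best exponent with which a rate passes from the former to the latter.

The motivation comes from averaging of singularly perturbed systems, where the LOMS of the fast dynamics is the control set of the averaged system (see [10], [11] for the deterministic case, [5], [6] for the stochastic case, and [1] for the approach through Bellman equations). Borkar and Gaitsgory [5] proved that the LOMS exists exactly when a *weak* approximation condition, comparing expected time averages, is satisfied. To approximate its elements by random occupational measures, as averaging requires, they imposed a *strong* condition comparing the time averages themselves. They left open whether the two conditions are equivalent [5, Remark 2].

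We prove that they are. We also remove the two further hypotheses under which the LOMS was identified in [5, Theorem 4.1], namely that the bounded moment has order at least two and that the stationary distributions satisfy a separate moment bound.

As for rates, the proof of [5, Theorem 3.4] assumes the strong condition with a modulus $\nu$ and approximates each limit average with the error $O(S^{-1/4}+\nu(S^{1/2}))$. For $\nu(S)=S^{-\beta}$, the best block length in that proof gives the exponent $\beta/(1+2\beta)$. The estimate in the opposite direction [5, Theorem 4.2] has no rate. We obtain the optimal exponent $\beta/(1+\beta)$ in both directions, from the weak condition alone.

Related results are known in discrete time. Mannor and Tsitsiklis [16] treated empirical frequencies of finite weakly communicating Markov decision processes. Cheung [9] studied concave functions of average rewards in finite communicating models with unknown transitions, and obtained the order $S^{-1/2}$, up to logarithms, for smooth functions. Venel and Ziliotto [21] passed from expected to pathwise values for scalar rewards on compact state spaces. In our setting the state space is noncompact, no state need be reachable from another, and the limit set need be neither a polytope nor smooth.

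Several known ideas enter the proofs. Steering an accumulated error by optimizing a linear functional is Blackwell's method [3]; see [19] for Markov systems and [18] for regularized potentials. Our regularizer is a sum of logarithmic Laplace transforms of the kind underlying the entropic barrier [7], and we estimate it through a dyadic martingale decomposition, as in [17]. We also use chained exponential weights [8], the closeness of a Gibbs mean to the maximum of a concave function [14], and repeated re-solving for the remaining target [12].

The paper is arranged as follows. Section 2 contains the definitions. Section 3 states the results for a fixed vector function (Theorems 3.1–3.3), and section 4 those for occupational measures (Theorems 4.1 and 4.2). Section 5 gives an application to averaging. The proofs occupy sections 6–8.

## 2. Preliminaries

We consider the CSDE
$$dy(\tau)=a(u(\tau),y(\tau))\,d\tau+b(y(\tau))\,dW(\tau),\qquad y(0)=y_0, \tag{2.1}$$
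where:

- $U$ is a compact metric space;
- $a:U\times R^m\to R^m$ and $b:R^m\to R^{m\times m}$ are continuous, and Lipschitz in $y$ uniformly in $u$;
- $W$ is an $m$-dimensional Brownian motion with respect to a complete right continuous filtration $\{\mathcal F_\tau\}$, and $y_0$ is $\mathcal F_0$-measurable;
- admissible controls are progressively measurable $U$-valued processes.

When two solutions are compared, they share the filtration and the Brownian motion. We write $E_s$ for conditional expectation given $\mathcal F_s$. The following is Assumption 1 of [5].

**Assumption 1.** There are $\alpha>0$ and $c_1$ such that $E|y(\tau)|^\alpha\le c_1(1+E|y_0|^\alpha)$ for all $\tau\ge 0$, all initial conditions and all admissible controls.

Put $w(y)=1+|y|^\alpha$ and $\bar w(y_0)=Ew(y_0)$. We consider initial conditions with $\bar w(y_0)<\infty$. With $c_0=1+c_1$, we have $Ew(y(\tau))\le c_0\bar w(y_0)$.

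Let $\bar R^m$ be the one point compactification of $R^m$, and let $f_1,f_2,\dots$ be Lipschitz functions that are dense in the unit ball of $C(U\times\bar R^m)$. The compact space $\mathcal P(U\times\bar R^m)$ of probability measures is metrized by
$$\rho(\mu,\mu')=\sum_{i\ge1}2^{-i}\Big|\int f_i\,d\mu-\int f_i\,d\mu'\Big|.$$
We write $\rho_H$ for the corresponding Hausdorff distance, and $d$, $d_H$ for the Euclidean distance and Hausdorff distance.

The occupational measure of an admissible pair on $[0,S]$ is $S^{-1}\int_0^S\delta_{(u(\tau),y(\tau))}d\tau$. Let $\mathcal M(S,y_0)$ be the collection of these random measures, and $E[\mathcal M(S,y_0)]$ the set of their expectations.

**Definition.** A convex compact set $\mathcal M\subset\mathcal P(U\times R^m)$ is the *LOMS* if $\rho_H(E[\mathcal M(S,y_0)],\mathcal M)\to0$ as $S\to\infty$, uniformly on each class $\{y_0:\bar w(y_0)\le \text{const}\}$.

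A *modulus* is a bounded nonincreasing function $\nu$ on $(0,\infty)$ such that $\nu(S)\to0$ as $S\to\infty$, $\nu(1)\ge1$, and $S\nu(S)$ is nondecreasing. Every bounded function tending to zero is majorized by a modulus: take a bounded nonincreasing majorant $\nu_0\ge\min\{1,1/S\}$ tending to zero, and pass to $\sup_{0<\theta\le1}\theta\nu_0(\theta S)$. A *power modulus of order* $\beta\in(0,1]$ is $\nu(S)=c\min\{1,S^{-\beta}\}$ with $c\ge1$. We set
$$\bar\nu(T)=\frac1T\int_0^T\nu(t)\,dt,\qquad \nu^*(S)=\inf_{T>0}\Big\{\nu(T)+\frac TS\Big\}.$$
Both functions are nonincreasing and tend to zero.

## 3. Equivalence of the weak and strong $h$-approximation conditions

Let $h:U\times R^m\to R^j$ be continuous, with $|h|\le1$. After scaling, this covers the functions $(f_1,\dots,f_j)$ used in [5]. Let $V_h(S,y_0)$ be the collection of the random averages $S^{-1}\int_0^Sh(u(\tau),y(\tau))\,d\tau$ over admissible controls, and $E[V_h(S,y_0)]$ the set of their expectations.

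**Definition** [5]. The *weak $h$-approximation condition* (W-$h$-AC) holds with the modulus $\nu$ if, for all $S$, $y_0'$, $y_0''$ and $v'\in V_h(S,y_0')$, there is $v''\in V_h(S,y_0'')$ with
$$|E[v'-v'']|\le\nu(S)\,(1+E|y_0'|^\alpha+E|y_0''|^\alpha). \tag{3.1}$$
The *strong $h$-approximation condition* (S-$h$-AC) is the same requirement with $E|v'-v''|$ on the left.

**Theorem 3.1.** *Let Assumption 1 hold, and let W-$h$-AC hold with a modulus $\nu$, at least for nonrandom initial conditions. For any $T\ge2$, any initial conditions $y_0',y_0''$ and any admissible $u'$, there is an admissible $u''$ such that, for all $S>0$,*
$$E\Big|\frac1S\int_0^S\big(h(u',y')-h(u'',y'')\big)d\tau\Big|\le C\Big[\big(\bar w(y_0')+\bar w(y_0'')\big)\bar\nu(T)+\frac{j^3\,T\log^2T}{S}\Big], \tag{3.2}$$
*where $C$ depends only on $c_1$. In particular, under Assumption 1, W-$h$-AC and S-$h$-AC are equivalent.*

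For a power modulus of order $\beta$, optimizing in $T$ gives S-$h$-AC with the rate $(S^{-1}\log^2S)^{\beta/(1+\beta)}$ if $\beta<1$, and $S^{-1/2}\log^{3/2}S$ if $\beta=1$. The convergence of the sets $V_h(S,y_0)$ involves no logarithms.

**Theorem 3.2.** *Under the hypotheses of Theorem 3.1, there is a convex compact set $V_h\subset R^j$ such that, for all $S$ and $y_0$,*
$$d_H(E[V_h(S,y_0)],V_h)\le C\,\bar w(y_0)\,\nu(S), \tag{3.3}$$
$$\sup_{v'\in V_h(S,y_0)}E\,d(v',V_h)\le Cj^{3/2}\,\bar w(y_0)\,\nu^*(S), \tag{3.4}$$
$$\sup_{v\in V_h}\ \inf_{v'\in V_h(S,y_0)}E|v-v'|\le C_j\,\bar w(y_0)\,\frac1S\int_0^S\nu^*(t)\,dt. \tag{3.5}$$
*Here $C$ depends only on $c_1$, and $C_j$ only on $c_1$ and $j$. For a power modulus of order $\beta$, the right-hand sides of (3.4) and (3.5) are $O(S^{-\beta/(1+\beta)})$.*

**Theorem 3.3.** *Let $0<\beta\le1$ and $\gamma>\beta/(1+\beta)$. There are an uncontrolled equation (2.1) in $R^2$ and a scalar Lipschitz function $h\in C(\bar R^2)$ with the following properties. Assumption 1 holds with $\alpha=2\beta$, and W-$h$-AC holds with a power modulus of order $\beta$. For suitable fixed nonrandom initial conditions, none of the left-hand sides of (3.2), (3.4), (3.5) is $O(S^{-\gamma})$.*

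*Remark 1.* The equivalence alone follows from Lemma 6.2 by matching conditional means on blocks of length $T$ and using orthogonality of martingale differences. That argument gives the error $\nu(T)+\sqrt{T/S}$. The main work below is to remove the square root. We do not know whether the logarithms in (3.2) are needed.

## 4. Convergence to the limit occupational measures set

Let $Lf=\frac12\operatorname{tr}(bb^T\nabla^2f)+\langle a,\nabla f\rangle$. The set of stationary marginal distributions is
$$D=\Big\{\mu\in\mathcal P(U\times R^m):\int Lf\,d\mu=0\quad\forall f\in C_c^2(R^m)\Big\}.$$
We use compactly supported test functions so that $Lf$ is bounded. Convergence of the random measures to a set $\mathcal M$ is measured by
$$\Delta(S,y_0,\mathcal M)=\max\Big\{\sup_{\mu'\in\mathcal M(S,y_0)}E\rho(\mu',\mathcal M),\ \ \sup_{\mu\in\mathcal M}\ \inf_{\mu'\in\mathcal M(S,y_0)}E\rho(\mu,\mu')\Big\}.$$

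**Theorem 4.1.** *Let Assumption 1 hold with any $\alpha>0$. The following are equivalent.*

(i) *The LOMS exists.*

(ii) *W-$h$-AC holds for every $h=(f_1,\dots,f_j)$.*

(iii) *S-$h$-AC holds for every $h=(f_1,\dots,f_j)$.*

(iv) *For some convex compact $\mathcal M\subset\mathcal P(U\times R^m)$, $\Delta(S,y_0,\mathcal M)\to0$ uniformly on each class $\{\bar w(y_0)\le\mathrm{const}\}$.*

*In this case the sets in* (i) *and* (iv) *both equal $D$, and $\int|y|^\alpha d\mu\le c_1$ for all $\mu\in D$.*

The equivalence of (i) and (ii) is due to [5, Theorem 3.3].

**Theorem 4.2.** *Let Assumption 1 hold. Suppose that the LOMS $\mathcal M$ exists and that*
$$\rho_H(E[\mathcal M(S,y)],\mathcal M)\le\nu(S)w(y)\qquad\forall y\in R^m,\ S>0, \tag{4.1}$$
*where $\nu$ is a power modulus of order $\beta$. Then, with $C$ depending only on $c_1$ and $\nu$,*
$$\Delta(S,y_0,\mathcal M)\le C\,\bar w(y_0)\,S^{-\beta/(1+\beta)}\log^6S,\qquad S\ge2. \tag{4.2}$$
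*For each $\gamma>\beta/(1+\beta)$, there is a scalar equation satisfying these hypotheses for which $\Delta(S,0,\mathcal M)$ is not $O(S^{-\gamma})$.*

## 5. Application in averaging

Consider the system
$$dy^\epsilon=\epsilon^{-1}a(u,y^\epsilon)\,dt+\epsilon^{-1/2}b(y^\epsilon)\,dB_1,\qquad dz^\epsilon=g(u,y^\epsilon,z^\epsilon)\,dt+\sigma(z^\epsilon)\,dB_2 .$$
Here $B_1,B_2$ are independent Brownian motions, $\sigma$ is Lipschitz, and $g$ is continuous and Lipschitz in $(y,z)$ uniformly in $u$. The initial conditions are independent of $B_1,B_2$ and have finite fourth moments. The averaged system is
$$dz=\int g(u,y,z)\,\mu(t)(du,dy)\,dt+\sigma(z)\,dB_2,\qquad z(0)=z^\epsilon(0),$$
with progressively measurable $D$-valued controls $\mu(t)$.

**Corollary 5.1.** *Let (2.1) satisfy Assumption 1 with $\alpha=4$ and have a LOMS, and let $T>0$. Then every $z^\epsilon$ is approximated by an averaged solution $z$, and every $z$ by some $z^\epsilon$, in the sense that $\max_{t\le T}E|z^\epsilon(t)-z(t)|^2\to0$ as $\epsilon\to0$. For Lipschitz $G$, $\inf EG(z^\epsilon(T))\to\inf EG(z(T))$.*

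*Proof.* Theorem 5.1 of [5] gives these conclusions under Assumption 1 with $\alpha=4$, boundedness of the fourth moments on $D$, and S-$h$-AC for all $h=(f_1,\dots,f_j)$. The last two hypotheses follow from Theorem 4.1. ∎

## 6. Proofs for section 3

Throughout this section the hypotheses of Theorem 3.1 are in force, and $B$ is the closed unit ball of $R^j$. Call a control *Brownian* if it is a progressively measurable functional of $W$ alone. For $y\in R^m$, let $\mathcal A(T,y)$ be the closure of the set of vectors $E\int_0^Th\,d\tau$ generated from $y$ by Brownian controls.

**Lemma 6.1.** *On any filtered probability space as in section 2, the following hold.*

(i) *$\mathcal A(T,y)$ is convex and depends continuously on $y$.*

(ii) *For every admissible control, $E_s\int_s^{s+T}h\,d\tau\in\mathcal A(T,y(s))$ a.s.*

(iii) *If $x$ is an $\mathcal F_s$-measurable vector and $\eta>0$, any control on $[0,s)$ can be continued so that $|E_s\int_s^{s+T}h\,d\tau-x|\le d(x,\mathcal A(T,y(s)))+\eta$.*

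*Proof.* By the standard stability estimates for (2.1), the maps $y\mapsto E\int_0^Th\,d\tau$ are locally equicontinuous over all controls. This gives the continuity in (i).

For convexity, take two Brownian controls and $\lambda\in(0,1)$. Use a constant control on $[0,\eta)$. Then apply the first or the second control to $W(\eta+\cdot)-W(\eta)$, according as $W(\eta)$ does or does not lie in a set of probability $\lambda$. As $\eta\to0$, the expected integral tends to the required convex combination.

For (ii), suppose first that on $[s,s+T]$ the control takes finitely many values and changes only at the points of a fixed grid. Fix $p\in R^j$. Backward induction bounds $E_s\int_s^{s+T}p\cdot h\,d\tau$ by the value at $y(s)$ of the corresponding finite-stage problem. This value is attained by a Borel Markov rule, which from a nonrandom state defines a Brownian control. So the bound is at most $\max_{x\in\mathcal A(T,y(s))}p\cdot x$. Such step controls approximate every admissible control in measure, and the solutions then converge in probability (see [15, section 3.2]). Passing to the limit and using a countable dense set of vectors $p$ proves (ii).

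For (iii), equicontinuity gives a countable Borel partition of the pairs $(y,x)$ such that a single Brownian control has the required accuracy on each part. Apply the control selected by $(y(s),x)$ to $W(s+\cdot)-W(s)$. ∎

**Lemma 6.2.** *There is a convex compact set $V=V_h\subset B$ such that*
$$d_H(\mathcal A(T,y),TV)\le(1+c_0)\,T\nu(T)\,w(y). \tag{6.1}$$
*Let $M\ge c_0(2+c_0)\bar w(y_0)$. For every admissible control, the process $\zeta=h(u,y)$ satisfies*
$$E\,d\Big(E_s\int_s^{s+t}\zeta\,d\tau,\ tV\Big)\le Mt\nu(t)\qquad\forall s\ge0,\ t>0. \tag{6.2}$$
*For every $\mathcal F_s$-measurable $v\in V$ and every $T>0$, any control on $[0,s)$ can be continued so that*
$$E\Big|E_s\int_s^{s+T}h\,d\tau-Tv\Big|\le MT\nu(T). \tag{6.3}$$

*Proof.* W-$h$-AC and Lemma 6.1 give $d_H(\mathcal A(T,y),\mathcal A(T,0))\le T\nu(T)w(y)$. Start from $0$ and apply parts (ii) and (iii) of that lemma on $k$ successive blocks. Since $Ew(y(\tau))\le c_0$ and $\mathcal A(T,0)$ is convex,
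$$d_H(\mathcal A(kT,0),k\mathcal A(T,0))\le kc_0T\nu(T).$$
Also $d_H(\mathcal A(S,0),\mathcal A(S',0))\le|S-S'|$. Hence
$$\limsup_{S\to\infty}d_H\big(S^{-1}\mathcal A(S,0),T^{-1}\mathcal A(T,0)\big)\le c_0\nu(T).$$
The sets $S^{-1}\mathcal A(S,0)$ are therefore Cauchy, and their limit $V$ satisfies (6.1). Estimates (6.2) and (6.3) follow from (6.1), Assumption 1 and Lemma 6.1 with $\eta=T\nu(T)$. ∎

Let $\Psi(p)=\max_{v\in V}p\cdot v$. Call a progressively measurable $B$-valued process *$M$-regular* if it satisfies (6.2). We always take $M\ge1$. Every constant process with its value in $V$ is $M$-regular.

For $g>0$, let $V_g=V+gB$ and define
$$\Lambda_g(p)=g\log\Big(\frac1{\operatorname{vol}V_g}\int_{V_g}e^{p\cdot v/g}dv\Big),\qquad R_g(p,q)=\Lambda_g(p+q)-\Lambda_g(p)-q\cdot\nabla\Lambda_g(p).$$
The function $\Lambda_g$ is smooth and strictly convex. For $p\in B$, put
$$\operatorname{dep}_p(x)=d(x,V)+(\Psi(p)-p\cdot x)^+ .$$

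**Lemma 6.3.** *Let $p\in B$, $g>0$, $K=\{x:\operatorname{dep}_p(x)\le g\}$ and $c_2=14400j^3$. There is a Euclidean norm $\|\cdot\|_g$, depending on $p$, such that $\|x-x'\|_g\le1$ for $x,x'\in K$, and*
$$\sup_q\{q\cdot\xi-R_g(p,q)\}\le c_2\,g\,\|\xi\|_g^2\qquad\text{if }\|\xi\|_g\le1/c_2 .$$

*Proof.* The set $K-K$ is a symmetric convex body. By John's theorem [13], there is a Euclidean norm whose unit ball contains $K-K$ and is contained in $\sqrt j\,(K-K)$. Let $\|\cdot\|_*$ be its dual norm.

Let $\mathbf v$ be a random vector with density $\varrho$ proportional to $e^{p\cdot v/g}$ on $V_g$, and let $\bar v=E\mathbf v$. Then $R_g(p,q)=g\log Ee^Z$, where $Z=q\cdot(\mathbf v-\bar v)/g$.

If $x\in K$, then $x\in V_g$ and $p\cdot(v-x)\le2g$ for all $v\in V_g$. With $\lambda=1/(j+1)$, the vector $\mathbf v'=(1-\lambda)\mathbf v+\lambda x$ therefore has density at most $(1-\lambda)^{-j}e^{2\lambda}\varrho\le e^2\varrho$. Hence
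$$\lambda|q\cdot(x-\bar v)|=|E\,q\cdot(\mathbf v'-\bar v)|\le e^2gE|Z|,$$
and so $\|q\|_*\le30j^{3/2}gE|Z|$.

Since $EZ=0$ and $e^z\ge1+z+(z^+)^2/2$, we have $Ee^Z\ge1+(E|Z|)^2/8$. It follows that $R_g(p,q)\ge\|q\|_*^2/(c_2g)$ for $\|q\|_*\le g$. By convexity in $q$, $R_g(p,q)\ge\|q\|_*/c_2$ for $\|q\|_*\ge g$. These two bounds give the assertion. ∎

Now let $T=2^n$, $n\ge1$, and set
$$\mathcal G=\{4,2,1,\dots,2^{-n}\},\qquad N=|\mathcal G|=n+3,\qquad A=4c_2NT,$$
$$\Theta(p,\xi)=\max_{|q|\le2}\Big\{q\cdot\xi-A\sum_{g\in\mathcal G}R_g(p,q)\Big\}.$$
The function $\Theta$ is jointly continuous.

**Lemma 6.4.** *Let $\zeta',\zeta''$ be $M$-regular, and let $p\in B$ be $\mathcal F_s$-measurable. Put*
$$\xi=\int_s^{s+T}(\zeta'-\zeta'')\,d\tau,\qquad\Gamma'=\int_s^{s+T}(\Psi(p)-p\cdot\zeta')\,d\tau,$$
*and define $\Gamma''$ likewise. Then*
$$E\,\Theta(p,\xi)\le E[\Gamma'+\Gamma'']+8MT\bar\nu(T). \tag{6.4}$$

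*Proof.* By continuity and bounded convergence, we may assume that $p$ takes finitely many values. The norms of Lemma 6.3 are then $\mathcal F_s$-measurable.

For $0\le k\le n$, let $\mathcal J_k$ be the partition of $[s,s+T)$ into intervals of length $2^k$. For $I\in\mathcal J_k$ with left endpoint $s_I$, put $x_I'=2^{-k}E_{s_I}\int_I\zeta'd\tau$, and define $x_I''$ likewise. Let $g(I)$ be the smallest element of $\mathcal G$ that is not below $\operatorname{dep}_p(x_I')$ or $\operatorname{dep}_p(x_I'')$. It exists because $\operatorname{dep}_p\le4$ on $B$. Set
$$x_{I,g}=(x_I'-x_I'')\mathbf 1_{\{g(I)=g\}},\qquad\text{so that}\quad\|x_{I,g}\|_g\le\mathbf 1_{\{g(I)=g\}} .$$

Write $J^+$ for the right half of an interval $J$, and define
$$\xi_{k,g}=2^k\sum_{J\in\mathcal J_{k+1}}\big(x_{J^+,g}-E_{s_J}x_{J^+,g}\big)\quad(0\le k<n),\qquad\xi_{n,g}=T\,x_{[s,s+T),g}.$$
Put also $\xi_{-1,4}=\xi-\sum_{I\in\mathcal J_0}(x_I'-x_I'')$, and $\xi_{-1,g}=0$ for $g<4$. The sum $\sum_g\xi_{k,g}$, $0\le k<n$, is the difference between the values of $\sum_I|I|(x_I'-x_I'')$ over $\mathcal J_k$ and over $\mathcal J_{k+1}$. Hence $\xi=\sum_{k,g}\xi_{k,g}$.

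We have $\|\xi_{k,g}\|_g\le T$ for $k\ge0$. Since $\|\zeta'-\zeta''\|_4\le1$, we also have $\|\xi_{-1,4}\|_4\le2T$. Thus $\xi_g=\sum_k\xi_{k,g}$ satisfies $\|\xi_g/A\|_g\le1/c_2$. Apply Lemma 6.3 to each $\xi_g/A$, and then the Cauchy–Schwarz inequality in $k$:
$$\Theta(p,\xi)\le\frac{c_2}A\sum_gg\|\xi_g\|_g^2\le\frac1{4T}\sum_{k,g}g\|\xi_{k,g}\|_g^2. \tag{6.5}$$

Orthogonality of martingale differences gives $E\|\xi_{-1,4}\|_4^2\le T$ and
$$\sum_gg\,E\|\xi_{k,g}\|_g^2\le4^k\sum_{I\in\mathcal J_k}Eg(I),\qquad0\le k\le n.$$
Next, $g(I)\le T^{-1}+2\operatorname{dep}_p(x_I')+2\operatorname{dep}_p(x_I'')$ and $\operatorname{dep}_p(x)\le\Psi(p)-p\cdot x+2d(x,V)$. By (6.2),
$$2^k\sum_{I\in\mathcal J_k}Eg(I)\le1+2E[\Gamma'+\Gamma'']+8MT\nu(2^k).$$

Again by (6.2), $Q=E[\Gamma'+\Gamma'']+2MT\nu(T)$ is nonnegative. Moreover, $\sum_{k=0}^n2^k\le2T$ and $\sum_{k=0}^n2^k\nu(2^k)\le2T\bar\nu(T)$. Therefore (6.5) yields
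$$E\,\Theta(p,\xi)\le\tfrac32+Q+4MT\bar\nu(T).$$
Since $\nu\le\bar\nu$ and $MT\bar\nu(T)\ge1$, this implies (6.4). ∎

**Proposition 6.5.** *Let $\zeta'$ be $M$-regular, with $M\ge c_0(2+c_0)\bar w(y_0)$, and let $T\ge2$. There is an admissible control from $y_0$ such that, with an absolute constant $C$,*
$$E\Big|\int_0^t(\zeta'-h(u,y))\,d\tau\Big|\le C\big(j^3T\log^2T+Mt\bar\nu(T)\big)\qquad\forall t\ge0.$$

*Proof.* Increasing $T$ by a factor less than two, we may assume that $T=2^n$. Let $\Lambda=\sum_{g\in\mathcal G}\Lambda_g$ and
$$\varphi(x)=\max_{p\in B}\{p\cdot x-A\Lambda(p)\}.$$
The maximizer $p(x)$ is unique and continuous in $x$. Since $|\Lambda_g|\le5$ on $B$, we have $\big|\varphi(x)-|x|\big|\le5NA$.

For $p=p(x)$, optimality gives $q\cdot(x-A\nabla\Lambda(p))\le0$ whenever $p+q\in B$. Writing the maximizer at $x+\xi$ as $p+q$, we obtain
$$\varphi(x+\xi)\le\varphi(x)+p\cdot\xi+\Theta(p,\xi). \tag{6.6}$$

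Let $\zeta''=h(u,y)$ and $x(t)=\int_0^t(\zeta'-\zeta'')\,d\tau$. At time $s=lT$, put $p=p(x(s))$, choose measurably $v\in V$ with $p\cdot v=\Psi(p)$, and continue the control by (6.3). In the notation of Lemma 6.4, $E\Gamma''\le MT\nu(T)$ and $p\cdot\xi=\Gamma''-\Gamma'$. When (6.4) is inserted in (6.6), the term $E\Gamma'$ cancels:
$$E\varphi(x(s+T))-E\varphi(x(s))\le2E\Gamma''+8MT\bar\nu(T)\le10MT\bar\nu(T).$$
Summing over the blocks gives $E|x(t)|\le10NA+10Mt\bar\nu(T)+2T$. ∎

*Proof of Theorem 3.1.* Apply Proposition 6.5 to $\zeta'=h(u',y')$, which is regular by Lemma 6.2. This gives (3.2). The infimum over $T\ge2$ of $\bar\nu(T)+j^3S^{-1}T\log^2T$ tends to zero as $S\to\infty$, and the left-hand side of (3.2) is at most $2$. So S-$h$-AC holds. The converse is Jensen's inequality. ∎

*Remark 2.* Restarting this construction at the times $2^i$, with $T$ tuned to the length $2^i$, gives a single control $u''$ that realizes S-$h$-AC for all horizons.

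Theorem 3.2 needs the following variance estimate.

**Lemma 6.6.** *Let $\zeta$ be $M$-regular, $T>0$, and $\eta(p)=\int_s^{s+T}(p\cdot\zeta-\Psi(p))\,d\tau$. There is an $\mathcal F_s$-measurable $e_0\ge0$ with $Ee_0\le3MT\nu(T)$ such that, for all $p,p'\in B$,*
$$e(p):=e_0-E_s\eta(p)\ge0,\qquad E_s(\eta(p)-\eta(p'))^2\le4T|p-p'|\,(e(p)+e(p')). \tag{6.7}$$

*Proof.* Let $\epsilon(t,t')=d\big(E_t\int_t^{t'}\zeta\,d\tau,(t'-t)V\big)$. Since $t\nu(t)$ is nondecreasing, $E\epsilon(t,t')\le MT\nu(T)$ for $t'-t\le T$.

Put $\eta_t(p)=\int_t^{s+T}(p\cdot\zeta-\Psi(p))\,d\tau$. We have $E_t\eta_t(p)\le\epsilon(t,s+T)$ and $E_s[\eta(p)-\eta_t(p)]\le\epsilon(s,t)$. Consequently,
$$E_s|E_t\eta_t(p)|\le2E_s\epsilon(t,s+T)+\epsilon(s,t)-E_s\eta(p).$$
Let $e_0$ be the average over $t\in[s,s+T]$ of the first two terms on the right. Then
$$\int_s^{s+T}E_s|E_t\eta_t(p)|\,dt\le Te(p).$$

Finally, $(\eta(p)-\eta(p'))^2=2\int_s^{s+T}z_t\,(\eta_t(p)-\eta_t(p'))\,dt$, where $z_t=(p-p')\cdot\zeta(t)-\Psi(p)+\Psi(p')$ is adapted and $|z_t|\le2|p-p'|$. Conditioning the integrand on $\mathcal F_t$ gives (6.7). ∎

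*Proof of (3.3) and (3.4).* Estimate (3.3) follows from (6.2) and (6.3) with $s=0$, and the convexity of $V$.

For (3.4), fix $T>0$ and a finite set $P\subset B$. Subdivide $[-2,2)^j$ dyadically until the points of $P$ are separated. The nonempty intersections of $P$ with the cubes of depth $i$ are the *cells* of depth $i$. They have diameter at most $4\sqrt j\,2^{-i}$.

Let $A_i=c_3\sqrt j\,T2^{-i/2}$, with $c_3\ge1$ to be chosen. For $Y\in R^P$, put $F_Q(Y)=Y(p)$ if $Q=\{p\}$ has the last depth. For a cell $Q$ of an earlier depth $i$, put
$$F_Q(Y)=A_i\log\sum_{Q'\text{ child of }Q}e^{F_{Q'}(Y)/A_i}.$$
The function $F=F_P$ satisfies $F(Y)\ge\max_PY$ and $F(0)\le\sum_iA_ij\log2\le Cc_3j^{3/2}T$.

The transition weights $e^{(F_{Q'}-F_Q)/A_i}$ define a probability $\pi$ on $P$, depending on $Y$. Differentiating the recursion in a direction $\eta\in R^P$ gives $F_Q'=E_\pi[\eta\,|\,Q]$ and
$$F_Q''=\sum_{Q'}\pi(Q'|Q)F_{Q'}''+A_i^{-1}\operatorname{Var}_{Q'\sim\pi(\cdot|Q)}E_\pi[\eta\,|\,Q'].$$
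Hence
$$F''\le\sum_iA_i^{-1}\sum_{Q\text{ of depth }i}\pi(Q)\sum_{p,p'\in Q}\pi(p|Q)\,\pi(p'|Q)\,(\eta(p)-\eta(p'))^2. \tag{6.8}$$

Take $\zeta=h(u,y)$, $s=lT$, $Y(p)=\int_0^s(p\cdot\zeta-\Psi(p))\,d\tau$, and $\eta$ as in Lemma 6.6. The function $\eta$ is $2T$-Lipschitz. Along $Y+\theta\eta$, the logarithm of a transition weight at depth $i$ therefore has derivative at most $8\cdot2^{-i/2}$ in absolute value. These bounds are summable. So, for $0\le\theta\le1$, all the weights in (6.8) are within an absolute factor of their $\mathcal F_s$-measurable values at $\theta=0$.

Taylor's formula, (6.7) and (6.8) now give, with an absolute constant $C'$,
$$E_sF(Y+\eta)\le F(Y)+e_0-\sum_p\pi(p)e(p)+\frac{C'}{c_3}\sum_p\pi(p)e(p).$$
Choose $c_3=\max\{1,C'\}$. After $k$ blocks,
$$E\max_{p\in P}\int_0^{kT}(p\cdot\zeta-\Psi(p))\,d\tau\le Cj^{3/2}T+3MkT\nu(T).$$
As $P$ increases to a dense subset of $B$, the maximum increases to $d(\int_0^{kT}\zeta\,d\tau,kTV)$. Take $k=\lfloor S/T\rfloor$, bound the contribution of the last incomplete block by $2T$, and minimize over $T$. This proves (3.4). ∎

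For (3.5) we use a different smoothing of the distance to $V$. Given $\delta>0$, let
$$G_x(p)=d(x,V)+\Psi(p)-p\cdot x,\qquad p\in B .$$
This function is convex in $p$, with minimum zero. Let $\pi_x$ be the probability on $B$ with density proportional to $e^{-G_x/\delta}$, and put $\varphi_\delta(x)=\int(p\cdot x-\Psi(p))\,\pi_x(dp)$.

**Lemma 6.7.** *We have $\int e^{G_x/(2\delta)}d\pi_x\le2^j$ and $0\le d(x,V)-\varphi_\delta(x)\le C_j\delta$. There is a Borel function $\ell$ with $|\ell|\le C_j$ such that, for $|\xi|\le\delta$,*
$$\varphi_\delta(x+\xi)\le\varphi_\delta(x)+\ell(x)\cdot\xi+\frac{C_j}\delta\int\Big(1+\frac{G_x(p)}\delta\Big)(p\cdot\xi)^2\,\pi_x(dp).$$

*Proof.* Contracting $B$ by the factor $1/2$ towards a zero of $G_x$ gives $\int_Be^{-G_x/\delta}dp\ge2^{-j}\int_Be^{-G_x/(2\delta)}dp$. This proves the first bound, and the second follows from it.

Put $H=G_x/\delta$ and $Z=p\cdot\xi/\delta$, so that $|Z|\le1$. Let $E^\theta$ denote expectation under $\pi_{x+\theta\xi}$, which is proportional to $e^{\theta Z}\pi_x$. Then $\varphi_\delta(x+\theta\xi)=d(x,V)+\delta\Phi(\theta)$, where $\Phi(\theta)=E^\theta Y_\theta$ and $Y_\theta=\theta Z-H$. Differentiation gives
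$$\Phi'(0)=E^0Z-\operatorname{Cov}^0(H,Z),$$
$$\Phi''(\theta)=2\operatorname{Var}^\theta Z+E^\theta\big[(Y_\theta-E^\theta Y_\theta)(Z-E^\theta Z)^2\big].$$
The first expression defines $\ell(x)$. For $0\le\theta\le1$ we have $\pi_{x+\theta\xi}\le e^2\pi_x$, and $E^0H\le C_j$. Thus $|\Phi''(\theta)|\le C_jE^0[(1+H)Z^2]$, and Taylor's formula completes the proof. ∎

*Proof of (3.5).* We first prove the following claim. Given $s\ge0$, $r>0$ and an $\mathcal F_s$-measurable $v\in V$, one can continue the control on $[s,s+r)$ and find an $\mathcal F_{s+r}$-measurable $v^+\in V$ such that
$$E\Big|\int_s^{s+r}h\,d\tau+rv^+-2rv\Big|\le C_jMr\nu^*(r). \tag{6.9}$$

Fix an integer $k\ge1$, and put $T=r/k$, $\delta=2/k$ and $x_0=v$. At time $s_l=s+lT$, let $v_l$ be the projection of $x_l$ onto $V$, and continue the control by (6.3) with the target $v_l$. With $X_l=\int_{s_l}^{s_{l+1}}h\,d\tau$, define
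$$x_{l+1}=x_l+\xi_l,\qquad\xi_l=\frac{Tv_l-X_l}{2r-(l+1)T},\qquad 0\le l<k.$$
Then $|\xi_l|\le\delta$ and $E|E_{s_l}\xi_l|\le M\nu(T)/k$.

On this block, $p\cdot(X_l-Tv_l)=\eta(p)+T(\Psi(p)-p\cdot v_l)$, and
$$0\le\Psi(p)-p\cdot v_l\le\min\{2,G_{x_l}(p)\}.$$
Apply (6.7) with $p'=0$, noting that $-E_{s_l}\eta(p)\le T(\Psi(p)-p\cdot v_l)+|E_{s_l}X_l-Tv_l|$. We obtain
$$E_{s_l}(p\cdot\xi_l)^2\le k^{-2}\big(12\,G_{x_l}(p)+16\,e'/T\big),$$
where $e'=e_0+|E_{s_l}X_l-Tv_l|$ satisfies $Ee'\le4MT\nu(T)$. Lemma 6.7 now yields
$$E\varphi_\delta(x_{l+1})-E\varphi_\delta(x_l)\le\frac{C_j}k\Big(M\nu(T)+\frac1k\Big).$$
Since $\varphi_\delta(x_0)\le0$, it follows that $E|x_l-v_l|\le C_jM(\nu(r/k)+1/k)$ for all $l\le k$, with $v_k$ the projection of $x_k$.

Multiplying the recursion by $2r-(l+1)T$ and summing gives
$$\sum_{l<k}X_l+rv_k-2rv=-r(x_k-v_k)-T\sum_{l<k}(x_l-v_l).$$
With $v^+=v_k$, the left-hand side of (6.9) is thus at most $C_jMr(\nu(r/k)+1/k)$.

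For $T_0\le r$ and $k=\lceil r/T_0\rceil$, we have $\nu(r/k)+1/k\le2\nu(T_0)+T_0/r$. For $T_0>r$, we have $\nu(T_0)+T_0/r\ge1$, and the trivial bound $4r$ suffices. Taking $T_0$ nearly optimal in the definition of $\nu^*(r)$ proves (6.9).

Now let $v\in V$. Apply (6.9) on consecutive intervals of lengths $r_i=S2^{-i}$, $i=1,\dots,n$, each time using the preceding $v^+$ as the new $v$. Use any control on the remaining interval. The targets telescope, so
$$E\Big|\int_0^Sh\,d\tau-Sv\Big|\le C_jM\sum_{i=1}^nr_i\nu^*(r_i)+2r_n\le2C_jM\int_0^S\nu^*(t)\,dt+2r_n.$$
Letting $n\to\infty$ gives (3.5). For a power modulus, $\nu^*(S)\le(c+1)S^{-\beta/(1+\beta)}$ when $S\ge1$, which gives the last assertion of Theorem 3.2. ∎

## 7. Proofs for section 4

Put $h_j=(2^{-1}f_1,\dots,2^{-j}f_j)$. Then $|h_j|\le1$, and each approximation condition for $h_j$ is equivalent to the same condition for $(f_1,\dots,f_j)$. Moreover,
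$$\Big|\int h_j\,d(\mu-\mu')\Big|\le\rho(\mu,\mu')\le\sqrt j\,\Big|\int h_j\,d(\mu-\mu')\Big|+2^{1-j}. \tag{7.1}$$

*Proof of Theorem 4.1.* Assume (i). By (7.1), $d_H(E[V_{h_j}(S,y')],E[V_{h_j}(S,y'')])$ tends to zero uniformly for bounded nonrandom $y',y''$. It never exceeds $2$. Divided by $1+|y'|^\alpha+|y''|^\alpha$, it therefore tends to zero uniformly in all $y',y''$. So W-$h_j$-AC holds for nonrandom initial conditions, and Theorem 3.1 gives (iii). Clearly (iii) implies (ii).

Assume (ii), and let
$$\mathcal M=\Big\{\mu\in\mathcal P(U\times\bar R^m):\int h_j\,d\mu\in V_{h_j}\ \ \forall j\Big\}.$$
This set is convex and compact. By (3.3), it contains all limit points, as $S\to\infty$, of elements of $E[\mathcal M(S,0)]$, and every $v\in V_{h_j}$ is the integral of $h_j$ against such a limit point. Hence
$$V_{h_j}=\Big\{\int h_j\,d\mu:\mu\in\mathcal M\Big\}. \tag{7.2}$$
Combine (7.1), (7.2) and Theorem 3.2, letting first $S\to\infty$ and then $j\to\infty$. This gives the convergence required in both (i) and (iv).

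In particular, each $\mu\in\mathcal M$ is a limit of elements of $E[\mathcal M(S,0)]$. By Assumption 1 and lower semicontinuity, $\int|y|^\alpha d\mu\le c_1$, so $\mu$ has no mass at infinity. Thus (i) and (iv) hold. Finally, (iv) implies (i), with the same set, by Jensen's inequality.

It remains to identify $\mathcal M$. For $f\in C_c^2(R^m)$ and $\mu\in E[\mathcal M(S,0)]$, Itô's formula gives $|\int Lf\,d\mu|\le2\|f\|_\infty/S$. Hence $\mathcal M\subset D$.

Conversely, let $\mu\in D$. By the results of [20] and [2], there is, on some filtered probability space, a stationary solution $y(\cdot)$ of (2.1) with a relaxed control $\lambda(\cdot)$ such that $E\int f(u,y(\tau))\lambda(\tau)(du)=\int f\,d\mu$ for bounded continuous $f$. By the chattering lemma (see [4] and [5, proof of Lemma 7.1]), $\int h_j\,d\mu$ is then, for each $S$, a limit of expected averages of $h_j$ on $[0,S]$ under ordinary controls starting from $y(0)$. Lemma 6.1(ii) and (6.1) give
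$$d\Big(\int h_j\,d\mu,V_{h_j}\Big)\le E\min\{2,(1+c_0)\nu(S)w(y(0))\},$$
where $\nu$ is the modulus for $h_j$. The right-hand side tends to zero by dominated convergence, with no moment condition on $\mu$. So $\mu\in\mathcal M$. ∎

*Proof of (4.2).* By (4.1) and (7.1), W-$h_j$-AC holds for nonrandom initial conditions with the modulus $2\nu$, for every $j$. Also (7.2) holds. Use (3.4) for the first term of $\Delta$. For the second term, use Proposition 6.5 with the constant process $\zeta'=\int h_j\,d\mu$. By (7.1), for all $T\ge2$,
$$\Delta(S,y_0,\mathcal M)\le2^{1-j}+C\bar w(y_0)\Big[j^2\Big(\bar\nu(T)+\frac TS\Big)+j^{7/2}\,\frac{T\log^2T}S\Big].$$
Since $\bar\nu(T)\le CT^{-\beta}\log T$, the choice $j=\lceil\log_2S\rceil$, $T=2S^{1/(1+\beta)}$ gives (4.2). ∎

## 8. Proofs of the lower bounds

Let $0<\beta\le1$ and $\kappa>1+2\beta$. Consider
$$dy=-\frac{\kappa y}{1+y^2}\,d\tau+\sqrt2\,dW. \tag{8.1}$$
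Its invariant probability $\mu_\kappa$ has density $\varrho_\kappa$ proportional to $(1+y^2)^{-\kappa/2}$, and has a finite moment of order $2\beta$. In this section a subscript on $E$ or $P$ indicates the initial state.

**Lemma 8.1.** (i) *Equation (8.1) satisfies Assumption 1 with $\alpha=2\beta$.*

(ii) *For every Borel $f$ with $|f|\le1$,*
$$\Big|E_y\frac1S\int_0^Sf(y(\tau))\,d\tau-\int f\,d\mu_\kappa\Big|\le C\min\{1,S^{-\beta}\}\,w(y).$$

(iii) *Let $h_0\in C(\bar R)$, $|h_0|\le1$ and $h_0(\infty)>0$, and put $X_S=\int_0^Sh_0(y(\tau))\,d\tau$. If $E_0|X_S|=O(S^\theta)$ with $\theta>0$, then $\theta\ge2/(\kappa+1)$.*

*Proof.* (i) The function $\psi(y)=(1+y^2)^\beta$ satisfies $L\psi\le0$ for $|y|\ge y_*=(\kappa-1)^{-1/2}$. Stopping on entrance to $[-y_*,y_*]$ gives
$$E_y\psi(y(\tau))\le\psi(y)+\sup_{|y'|\le y_*,\ t\ge0}E_{y'}\psi(y(t)).$$
Solutions driven by the same noise preserve their order. A solution from $|y'|\le y_*$ thus lies between solutions from any $y^-\le-y_*$ and $y^+\ge y_*$. Averaging $y^\pm$ with respect to $\mu_\kappa$ bounds the supremum by $\int\psi\,d\mu_\kappa/\mu_\kappa([y_*,\infty))$.

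(ii) The hitting time $\tau_0$ of zero satisfies
$$E_y\tau_0=\int_0^{|y|}\frac1{\varrho_\kappa(x)}\int_x^\infty\varrho_\kappa(z)\,dz\,dx\le C(1+y^2).$$
Let $J(S,y)=E_y\int_0^Sf\,d\tau$. This function is $1$-Lipschitz in $S$. By the strong Markov property,
$$|J(S,y)-J(S,0)|\le2E_y\min\{\tau_0,S\}\le2S^{1-\beta}(E_y\tau_0)^\beta\le CS^{1-\beta}w(y).$$
Integrating in $y$ with respect to $\mu_\kappa$ compares $J(S,0)$ with $S\int f\,d\mu_\kappa$, and (ii) follows.

(iii) Start from zero, so that $\tau_0=0$. Let $\tau_{i+1}$ be the first return to zero after the first visit to $\{\pm1\}$ following $\tau_i$. The variables $Z_i=X_{\tau_i}-X_{\tau_{i-1}}$ are independent and identically distributed, and $E\tau_1<\infty$.

Choose $y_1>1$ such that $h_0\ge h_0(\infty)/2$ outside $[-y_1,y_1]$. The time spent in this interval before $\tau_1$ has an exponential tail. Indeed, from any of its points, the process visits $\{\pm1\}$ and then $0$ within unit time with probability bounded below.

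The scale function of (8.1) has derivative $(1+y^2)^{\kappa/2}$. Hence a cycle reaches $|y|=2R$ with probability at least $cR^{-\kappa-1}$. The drift has size at most $\kappa/R$ on $|y|\ge R$. So, with conditional probability at least $1/2$, the process then stays in $R<|y|<3R$ for a time $cR^2$. It follows that
$$P(Z_1>x)\ge c\,x^{-(\kappa+1)/2}\qquad\text{for large }x. \tag{8.2}$$

Suppose now that $E_0|X_t|\le CS^\theta$ for all $t\le S$, $S\ge1$. Put $\lambda=16CS^\theta$, and let $\sigma$ be the first $\tau_i$ with $|X_{\tau_i}|>2\lambda$. The strong Markov property and Markov's inequality give
$$\tfrac{15}{16}P(\sigma\le S)\le P(|X_S|>\lambda)\le\tfrac1{16}.$$
For $S=8kE\tau_1$, we also have $P(\tau_k>S)\le1/8$. Therefore $P(\max_{i\le k}|Z_i|\le4\lambda)\ge1/2$. By independence, $P(|Z_1|>C'k^\theta)\le1/k$ for large $k$. Comparison with (8.2) proves (iii). ∎

In both remaining proofs we may decrease $\gamma$ so that $\beta/(1+\beta)<\gamma<\beta$. Since $1-\gamma<1/(1+\beta)$, we can fix $\kappa>1+2\beta$ with $1-\gamma<2/(\kappa+1)$. By Lemma 8.1(iii), $S^{-1}E_0|X_S|$ is then not $O(S^{-\gamma})$.

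*Proof of the last assertion of Theorem 4.2.* By Lemma 8.1, equation (8.1) satisfies (4.1) with $\mathcal M=\{\mu_\kappa\}$. By density, some $f_i$ has $f_i(\infty)>\int f_i\,d\mu_\kappa$. For $h_0=\frac12(f_i-\int f_i\,d\mu_\kappa)$, we have $\Delta(S,0,\mathcal M)\ge2^{1-i}S^{-1}E_0|X_S|$, which is not $O(S^{-\gamma})$. ∎

*Proof of Theorem 3.3.* Let $h_0(y)=1-\kappa^{-1}-(1+y^2)^{-1}$. Then $\int h_0\,d\mu_\kappa=0$, because $-\kappa h_0(y)(1+y^2)^{-\kappa/2}$ is the derivative of $y(1+y^2)^{-\kappa/2}$. Consider the planar system
$$dy=-\frac{\kappa y}{1+y^2}\,d\tau+\sqrt2\,(\cos z\,dW_1+\sin z\,dW_2),\qquad dz=-\big(z-\max\{-2,\min\{z,2\}\}\big)\,d\tau.$$
By Lévy's characterization, its first component has the law of a solution of (8.1). Since $|z|$ is nonincreasing, Assumption 1 holds with $\alpha=2\beta$.

Put $h(y,z)=1-\kappa^{-1}-\chi(z)(1+y^2)^{-1}$, where $\chi:R\to[0,1]$ is Lipschitz, has compact support, and equals one on $[-3,3]$. Then $h$ is Lipschitz, $h\in C(\bar R^2)$ and $|h|\le1$. After the time $\log(1+|z(0)|)$, we have $h(y,z)=h_0(y)$ along the solution. Lemma 8.1(ii) therefore gives W-$h$-AC with a power modulus of order $\beta$, and $V_h=\{0\}$.

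For the initial state $(0,0)$, the left-hand sides of (3.4) and (3.5) both equal $S^{-1}E_0|X_S|$, which is not $O(S^{-\gamma})$.

The solutions from $(0,0)$ and $(0,\pi/2)$ are driven by $W_1$ and $W_2$, respectively. They give independent copies $X_S',X_S''$ of $X_S$. Hence
$$E|X_S'-X_S''|\ge E_0|X_S|-|E_0X_S|\ge E_0|X_S|-CS^{1-\beta}.$$
Since $\gamma<\beta$, the left-hand side of (3.2) is not $O(S^{-\gamma})$ either. ∎

## References

[1] O. Alvarez and M. Bardi, *Singular perturbations of nonlinear degenerate parabolic PDEs: A general convergence result*, Arch. Ration. Mech. Anal., 170 (2003), pp. 17–61.

[2] A. G. Bhatt and V. S. Borkar, *Occupation measures for controlled Markov processes: Characterization and optimality*, Ann. Probab., 24 (1996), pp. 1531–1562.

[3] D. Blackwell, *An analog of the minimax theorem for vector payoffs*, Pacific J. Math., 6 (1956), pp. 1–8.

[4] V. S. Borkar, *Optimal Control of Diffusion Processes*, Longman, Harlow, UK, 1989.

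[5] V. Borkar and V. Gaitsgory, *On existence of limit occupational measures set of a controlled stochastic differential equation*, SIAM J. Control Optim., 44 (2005), pp. 1436–1473.

[6] V. Borkar and V. Gaitsgory, *Averaging of singularly perturbed controlled stochastic differential equations*, Appl. Math. Optim., 56 (2007), pp. 169–209.

[7] S. Bubeck and R. Eldan, *The entropic barrier: A simple and optimal universal self-concordant barrier*, arXiv:1412.1587.

[8] N. Cesa-Bianchi and G. Lugosi, *On prediction of individual sequences*, Ann. Statist., 27 (1999), pp. 1865–1895.

[9] W. C. Cheung, *Exploration-exploitation trade-off in reinforcement learning on online Markov decision processes with global concave rewards*, arXiv:1905.06466.

[10] V. Gaitsgory, *On a representation of the limit occupational measures set of a control system with applications to singularly perturbed control systems*, SIAM J. Control Optim., 43 (2004), pp. 325–340.

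[11] V. Gaitsgory and A. Leizarowitz, *Limit occupational measures set for a control system and averaging of singularly perturbed control systems*, J. Math. Anal. Appl., 233 (1999), pp. 461–475.

[12] S. Jasin and S. Kumar, *A re-solving heuristic with bounded revenue loss for network revenue management with customer choice*, Math. Oper. Res., 37 (2012), pp. 313–345.

[13] F. John, *Extremum problems with inequalities as subsidiary conditions*, in Studies and Essays Presented to R. Courant, Interscience, New York, 1948, pp. 187–204.

[14] A. T. Kalai and S. Vempala, *Simulated annealing for convex optimization*, Math. Oper. Res., 31 (2006), pp. 253–266.

[15] N. V. Krylov, *Controlled Diffusion Processes*, Springer-Verlag, New York, 1980.

[16] S. Mannor and J. N. Tsitsiklis, *On the empirical state-action frequencies in Markov decision processes under general policies*, Math. Oper. Res., 30 (2005), pp. 545–561.

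[17] M. Peligrad and S. Utev, *A new maximal inequality and invariance principle for stationary sequences*, Ann. Probab., 33 (2005), pp. 798–815.

[18] N. Shimkin, *An online convex optimization approach to Blackwell's approachability*, arXiv:1503.00255.

[19] N. Shimkin and A. Shwartz, *Guaranteed performance regions in Markovian systems with competing decision makers*, IEEE Trans. Automat. Control, 38 (1993), pp. 84–95.

[20] R. H. Stockbridge, *Time-average control of martingale problems: Existence of a stationary solution*, Ann. Probab., 18 (1990), pp. 190–205.

[21] X. Venel and B. Ziliotto, *Pathwise uniform value in gambling houses and partially observable Markov decision processes*, arXiv:1505.07495.
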